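# The Worst-Case Number of Locally Optimal Mean-Reverting Portfolios under the Crossing and Portmanteau Proxies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse and volatile mean-reverting portfolios are often computed by local methods. For the crossing statistics and portmanteau proxies, the penalty decomposition method of Mousavi and Michailidis aims at a Karush–Kuhn–Tucker (KKT) point, and one may hope that a stronger local guarantee would leave far fewer candidates. We show that in the worst case it does not. Suppose that at most $k$ of $n$ assets are held, the number $q$ of lags is fixed, and $k$ is large. For the crossing model with $q\ge2$, the largest possible number of strict local minimizers has order $k^{q+1}\binom nk$. For the portmanteau model with $q\ge3$, it has order $k^{q}\binom nk$. Both orders match the upper bound on the number of KKT points for generic data. For any fixed $\varepsilon>0$, they are attained by minimizers that cannot be improved by changing any $(1-\varepsilon)k$ weights, and this fails for generic data once $k$ weights may change. Each of these minimizers is the limit of a suitably initialized run of the penalty decomposition method.

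## 1 Introduction

A trader who bets on mean reversion needs a basket that returns to its mean quickly, moves enough to cover trading costs, and contains few assets. Cuturi and d'Aspremont [5] modeled the first requirement by one of three statistical proxies, and the other two by constraints. Mousavi and Michailidis [12] combined the resulting problems into

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\quad& f(x):=\alpha\,x^TA_1x+\gamma\sum_{i=2}^q(x^TA_ix)^2\\
\text{subject to}\quad& x^TA_0x\ge\phi,\quad x^Tx=1,\quad \|x\|_0\le k,
\end{aligned}
\tag{P}
$$

where $A_0\succ0$ is a covariance matrix, the $A_i\succeq0$ are autocovariance matrices, and $\phi>0$. The *predictability* model has $\alpha=1$ and $\gamma=0$. The *portmanteau* model has $\alpha=0$ and $\gamma=1$. The *crossing* model has $\alpha=1$ and $\gamma>0$.

We study the two quartic models. Let $p$ be the number of matrices in the objective:

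$$
p=q\quad\text{(crossing)},\qquad p=q-1\quad\text{(portmanteau)}.
$$

We assume $p\ge2$ throughout. This excludes only the portmanteau model with $q=2$, whose minimizers are those of the quadratic form $x^TA_2x$.

The algorithm of [12], called PPC, is a penalty decomposition method in the spirit of [8]. Its guarantee is that a limit point satisfies the KKT conditions under a constraint qualification. Sparse optimization offers stronger targets, including coordinate-wise optimality [2, 3] and its block version [16]. Recent penalty and augmented Lagrangian methods also reach stronger forms of stationarity [4, 11]. We ask how many of the KKT points of (P) can survive a stronger local test.

Call a feasible portfolio $x$ **$s$-optimal** if no feasible $x'$ with $\|x'-x\|_0\le s$ has $f(x')<f(x)$. The changed weights may move by any amount, and assets may enter or leave. The case $s=2$ is coordinate-wise optimality. Our main result is that, for $s\le(1-\varepsilon)k$ and $\varepsilon k\ge13p$, the largest possible number of $s$-optimal strict local minimizers of (P) lies between

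$$
\Big(\frac{\varepsilon k}{26p}\Big)^{p+1}\binom nk
\qquad\text{and}\qquad
\Big(\frac{4\mathrm e k}{p}\Big)^{p+1}\binom nk .
\tag{1}
$$

For almost all data, the right-hand side also bounds the number of KKT points. So for fixed $q$ and $\varepsilon$, requiring both strict local optimality and $s$-optimality reduces the worst-case number of candidates by only a constant factor. For the crossing model with $q=3$, which performs best in the experiments of [12], the order is $k^4\binom nk$. In contrast, almost every instance has at most $2\binom nk$ portfolios that are $k$-optimal.

The closest counting results concern quadratic problems. The trust-region subproblem has at most one local non-global minimizer [9], and its generalized version has at most two under joint definiteness [1]. Song, Liu and Xia [14] characterize the strict local non-global minimizers of a class that contains the predictability model on a fixed support. At the other extreme, a quadratic form plus $n$ quartic terms can have $2^n$ local minimizers on the sphere [17]. Degtyarev, Itenberg and Kharlamov [6] showed that the largest number of components of a regular intersection of three real quadrics in dimension $k$ has order $k^2$. Our upper bound is a standard count in the manner of [10, 13].

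The contribution is the matching construction, which has to do more than produce many components of one level set. When $p=2$, for instance, we obtain order $k^3$ minimizers of a quadratic form on two quadrics in the sphere, although by [6] its regular level sets have only $O(k^2)$ components. We gain the additional factor by placing minimizers at many different scales of the objective. The construction also works for finitely many normalizations at once. This lets a single instance carry the full number of minimizers on every one of its $\binom nk$ supports.

**Organization.** Section 2 describes the construction and states the results. Section 3 concludes, and the Appendix contains the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean norm. For $\mathcal L\subseteq[n]$, the space $\mathbb R^{\mathcal L}$ consists of the vectors supported in $\mathcal L$. We put $B=A_0-\phi I$, so the volatility constraint reads $x^TBx\ge0$. As in [12], a KKT point of (P) is a KKT point of its restriction to some $\mathbb R^{\mathcal L}$ with $|\mathcal L|=k$. The portfolios $x$ and $-x$ are counted separately. "Almost every" refers to Lebesgue measure.

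## 2 Locally Optimal Portfolios under Sparsity and Volatility Constraints

We first build a quadratic form with many local minimizers on an intersection of $p$ quadrics. We then embed it in every support of (P). All proofs are in the Appendix.

### 2.1 Details of the Construction

The construction passes through several limits, so we need a notion of local minimum that survives them. Let $g$ be continuous on a locally compact metric space $X$. A **well** of $g$ on $X$ is a nonempty compact set $W\subseteq X$ such that no minimizer of $g$ over $W$ lies on the boundary of $W$ in $X$.

Every well contains a local minimizer, and every strict local minimizer lies in arbitrarily small wells. A homeomorphism onto an open subset carries wells to wells.

**Lemma 2.1.**

1. *A well $W$ of $g$ is a well of every continuous function that is sufficiently close to $g$ uniformly on $W$.*
2. *Let $e\ge0$ be continuous on $X$, and let $W$ be a well of $g$ on $\{e=0\}$. Every neighborhood of $W$ in $X$ contains a well of $g+\kappa e$ on $X$ for all large $\kappa$. It also contains a well of $g$ on $\{e\le\delta\}$ for all small $\delta>0$.*
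3. *Let $W$ and $W'$ be wells of $g$ on $X$ and of $g'$ on $X'$, and let $\omega$ be continuous and positive on $X$. Then $W\times W'$ is a well of $g(a)+\epsilon\,\omega(a)g'(a')$ for all small $\epsilon>0$.*

The basic block has one real parameter $t$. It has $D$ wells at each of $N$ scales.

**Lemma 2.2.** *Let $D,N\ge1$, and write $a=(\xi,v)$ with $\xi=(\xi_0,\dots,\xi_{D+1})$ and $v\in\mathbb R^N$. For every finite family $\mathcal C$ of positive definite matrices of size $D+N+2$, there are $\kappa>0$ and a quadratic form $G_0$ such that*

$$
G(t,a):=G_0(a)+\kappa\sum_{l=0}^{D}(\xi_{l+1}-t\xi_l)^2
\tag{2}
$$

*has $DN$ disjoint wells on $\mathbb R\times\{a^TCa=1\}$ for each $C\in\mathcal C$. These wells lie in $\{\xi_0>0\}$.*

Next we replace the parameter by quadratic constraints. Call a triple $(p,d,M)$ **attainable** if the following holds for every finite family $\mathcal C$ of positive definite $d\times d$ matrices. There are quadratic forms $g,b_1,\dots,b_p$ on $\mathbb R^d$ such that, for each $C\in\mathcal C$, the form $g$ has $M$ disjoint wells on

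$$
\{\zeta\in\mathbb R^d:\ b_1(\zeta)=\dots=b_p(\zeta)=0,\ \ \zeta^TC\zeta=1\},
$$

and the first coordinate of $\zeta$ is positive on these wells.

**Lemma 2.3.** *Let $N\ge1$. The triple $(3,\,12N+14,\,N^4)$ is attainable. If $(p,d,M)$ is attainable, then so is $(p+2,\ d+4N+5,\ MN^2)$.*

With only two constraints we need a different argument. It rests on the following theorem.

**Helton–Vinnikov theorem [7].** *Let $\Delta$ be a real polynomial of degree $m$ on $\mathbb R^2$ with $\Delta(0)>0$. Suppose that its restriction to every line through the origin has only real zeros. Then $\Delta(y)=\det(P_0+y_1P_1+y_2P_2)$ for real symmetric $m\times m$ matrices with $P_0\succ0$.*

A plane curve can have determinantal representations of different signatures [6, 15]. We balance a definite representation against an indefinite one. This produces a curve of minimizers along which quadratic forms give order $N^2$ independent functions. We then insert a small copy of (2) at $N^2$ points of the curve.

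**Lemma 2.4.** *The triple $(2,\,25N,\,N^3)$ is attainable for every $N\ge1$.*

Since $12N+14\le26N$ and $4N+5\le9N$, Lemmas 2.3 and 2.4 show that for all $p\ge2$ and $N\ge1$,

$$
(p,\,d,\,N^{p+1})\ \text{ is attainable for some } d \text{ with } 3\le d\le13pN .
\tag{3}
$$

### 2.2 Counting Analysis

**Analysis of generic instances.** Let $A$ stand for $A_1$ in the crossing model, where it ranges over all symmetric matrices. In the portmanteau model, let $A$ stand for $A_2$ and range over the positive definite matrices. In the next lemma the other matrices are fixed and need only be symmetric.

**Lemma 2.5.** *Let $x^TBx$ be nondegenerate on a subspace $Z\subseteq\mathbb R^n$. Let $\Sigma$ be the unit sphere of $Z$, and let $\Sigma_0=\Sigma\cap\{x^TBx=0\}$. For almost every $A$, all critical points of $f$ on the manifolds $\Sigma$ and $\Sigma_0$ are nondegenerate. If $\dim Z\ge3$, then for almost every $A$ they also avoid any given hyperplane of $Z$.*

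**Theorem 2.1.** *Consider the crossing or the portmanteau model with $p\ge2$, and let*

$$
U=2^{p+1}\binom{k+p}{p+1}\binom nk .
$$

1. *Every instance has at most $U$ strict local minimizers. Almost every instance has at most $U$ KKT points.*
2. *Almost every instance has at most two global minimizers, and at most $2\binom nk$ portfolios that are $k$-optimal.*

**Analysis of the worst case.** The next theorem is our main result.

**Theorem 2.2.** *Consider the crossing model with any $\gamma>0$, or the portmanteau model. Let $p\ge2$ and $0\le s<k\le n$, and suppose that*

$$
N:=\Big\lfloor\frac{k-s}{13p}\Big\rfloor\ge1 .
$$

*There is an instance of (P), with all matrices positive definite, in which every $k$-element subset of $[n]$ is the support of at least $2N^{p+1}$ strict local minimizers that are $s$-optimal. The instance can be chosen to satisfy all the bounds of Theorem 2.1.*

In particular, at most two of these portfolios are globally optimal. The bounds (1) follow from $\lfloor r\rfloor\ge r/2$ for $r\ge1$ and from $\binom{k+p}{p+1}\le(2\mathrm ek/p)^{p+1}$ for $p\le k$.

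The matrices in Theorem 2.2 can be taken to be true autocovariances. Adding $cI$ to $A_0$ and $c$ to $\phi$ does not change (P). For large $c$, the matrix $A_0+2\sum_{i=1}^qA_i\cos(i\theta)$ is positive definite for all $\theta$. The $A_i$ are then the lag-$i$ autocovariances of a stationary Gaussian process.

**Consequence for the PPC algorithm.** PPC uses the penalty function

$$
F_\rho(x,y,z)=\alpha x^TA_1x+\gamma\sum_{i=2}^q(z^TA_iz)(x^TA_ix)+\rho\big(\|x-y\|^2+\|x-z\|^2\big).
$$

Its inner loop minimizes $F_\rho$ in turn over $x$ with $x^TA_0x\ge\phi$, over $k$-sparse unit vectors $y$, and over $z\in\mathbb R^n$. Its outer loop multiplies $\rho$ by a fixed factor greater than one. If then $\min_xF_\rho(x,y,z)$ exceeds a threshold $\Upsilon$, both $y$ and $z$ are reset to a given feasible point $x^{\rm feas}$. When the algorithm starts from $y=z=x^{\rm feas}$, the choice $\Upsilon=f(x^{\rm feas})>0$ is admissible in [12].

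**Theorem 2.3.** *Let $x^*$ be a strict local minimizer of (P) with $f(x^*)>0$. For every small $\eta>0$, there are $\bar\rho$ and a neighborhood $\mathcal U$ of $x^*$ with the following property. If PPC starts from $y=z=x^{\rm feas}\in\mathcal U$, with $\Upsilon=f(x^{\rm feas})$ and $\rho\ge\bar\rho$, then every iterate $y$ stays within distance $\eta$ of $x^*$. If moreover $x^{\rm feas}=x^*$ and the outer loop runs indefinitely, the iterates converge to $x^*$.*

Thus every portfolio counted in Theorem 2.2 is a possible limit of PPC.

## 3 Conclusion

For a fixed number of lags, we determined the worst-case number of strict local minimizers up to a constant factor, for the crossing model with $q\ge2$ and the portmanteau model with $q\ge3$. It has the same order as the worst-case generic number of KKT points. This remains true if the minimizers must withstand arbitrary changes in $(1-\varepsilon)k$ weights. The count drops when all $k$ weights are optimized globally.

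The examples use widely separated scales and are badly conditioned. They make no prediction about typical market data, and they give no lower bound on running time. The optimal constants remain open, as does the order of the count when $0<k-s=o(k)$.

## 4 Appendix

Each step below involves finitely many wells and normalizations. Every small or large parameter can therefore be chosen for all of them at once.

### 4.1 Proof of Lemma 2.1

(1) The boundary of $W$ is compact. If it is nonempty, the minimum of $g$ on it exceeds $\min_Wg$ by a positive amount, and a small perturbation preserves this gap.

(2) Let $c=\min_Wg$, and let $K$ be the set where this minimum is attained. The set $K$ is compact and lies in the interior of $W$ relative to $\{e=0\}$. For small $\eta>0$, the set

$$
W'=\{a\in X:\operatorname{dist}(a,K)\le\eta\}
$$

is compact, lies in the given neighborhood, and satisfies $W'\cap\{e=0\}\subseteq W$. Hence $e$ has no zero on the compact set $\{\operatorname{dist}(\cdot,K)=\eta,\ g\le c\}$, so $e\ge e_0>0$ there.

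For large $\kappa$, it follows that $g+\kappa e>c$ on the boundary of $W'$, while $g+\kappa e=c$ on $K$. So $W'$ is a well of $g+\kappa e$. Likewise, $W'\cap\{e\le\delta\}$ is a well of $g$ on $\{e\le\delta\}$ whenever $\delta<e_0$.

(3) Let $(a,a')$ be a minimizer over $W\times W'$. Since $\omega(a)>0$, the point $a'$ minimizes $g'$ over $W'$ and is interior. The point $a$ then minimizes $g+\epsilon\,\omega\min_{W'}g'$ over $W$. By (1), it is interior for small $\epsilon$. ∎

### 4.2 Proof of Lemma 2.2

*Step 1: the polynomials.* Put $H_0=1$. Suppose that the polynomial $H_{j-1}$ is positive on some open interval. Choose a polynomial $\pi_j$ of degree $D+1$ with $D+1$ distinct zeros in that interval, and put

$$
H_j=H_{j-1}-\pi_j^2 .
$$

Scale $\pi_j$ so that $H_j$ takes a negative value between any two consecutive zeros of $\pi_j$. Since $H_j$ is positive at these zeros, we can continue for $j=1,\dots,N$.

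The function $\psi_j=H_j/H_{j-1}$ equals $1$ at the zeros of $\pi_j$. So strictly between any two consecutive zeros there is a compact interval that is a well of $\psi_j$ and on which $\psi_j<0$. On such an interval $H_{j-1}>0>H_j$. Since $H_0\ge H_1\ge\dots\ge H_N$, the $DN$ intervals obtained in this way are disjoint.

*Step 2: the form.* Let $\Lambda_j$ be the linear form with $\Lambda_j(1,t,\dots,t^{D+1})=\pi_j(t)$. Define

$$
G_0(\xi,v)=\xi_0^2+\sum_{i=1}^N\big(\epsilon^{2i}v_i^2-2\epsilon^iv_i\Lambda_i(\xi)\big).
$$

The sum in (2) vanishes exactly when $\xi=\xi_0(1,t,\dots,t^{D+1})$. Let $X_0$ be its zero set in $\mathbb R\times\{a^TCa=1\}$. By Lemma 2.1(2), it suffices to find the wells of $G_0$ on $X_0$.

*Step 3: the wells.* Fix $C$, an index $j$, and one of the intervals $J$ belonging to $j$. Let $\mathcal E$ be the ellipsoid of those $(v_j,\dots,v_N)$ that satisfy $a^TCa=1$ when all other coordinates of $a$ vanish.

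Given real numbers $t,h,\bar v_1,\dots,\bar v_{j-1}$ and a point of $\mathcal E$, set

$$
\xi=\epsilon^jh\,(1,t,\dots,t^{D+1}),\qquad v_i=\epsilon^{j-i}\bar v_i\quad(i<j),
$$

and divide the resulting vector $a$ by $\sqrt{a^TCa}$. This is a homeomorphism onto the open subset of $X_0$ where $(v_j,\dots,v_N)\ne0$.

As $\epsilon\to0$, the normalizing factor tends to $1$, and the terms of $\epsilon^{-2j}G_0$ with $i>j$ tend to $0$. Completing squares, we find that $\epsilon^{-2j}G_0$ converges uniformly on compact sets to a function which, for $t$ near $J$, equals

$$
\sum_{i<j}\big(\bar v_i-h\pi_i(t)\big)^2+H_{j-1}(t)\Big(h-\frac{v_j\pi_j(t)}{H_{j-1}(t)}\Big)^2+\psi_j(t)\,v_j^2 .
\tag{4}
$$

Recall that $\psi_j<0$ on $J$. So, subject to $t\in J$, the function (4) is minimal exactly when $t$ minimizes $\psi_j$, the value $v_j^2$ is maximal on $\mathcal E$, and the squares vanish.

These minimizers form a compact set on which $t$ is interior to $J$. On this set $h\ne0$, because $\pi_j$ has no zero in $J$. By symmetry some of the minimizers have $h>0$, and a small compact neighborhood of those is a well of (4). By Lemma 2.1(1), it gives a well of $G_0$ for small $\epsilon$. Different intervals $J$ give disjoint wells. ∎

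### 4.3 Proof of Lemma 2.3

We begin with two observations.

*Partial normalization.* Write $\zeta=(a,w)$, and let $C'$ be the block of $C$ corresponding to $a$. To prove attainability, it suffices to find the wells under the normalization $a^TC'a=1$.

Indeed, replace each form $F(a,w)$ by $F(a,w/\delta)$, and write $\|\zeta\|_C^2=\zeta^TC\zeta$. The map

$$
(a,w)\mapsto(a,\delta w)/\|(a,\delta w)\|_C
$$

is a homeomorphism from the old feasible set onto the open part of the new one where $a\ne0$. It pulls the new objective back to $g(a,w)/\|(a,\delta w)\|_C^2$. This tends to $g$ uniformly on the wells as $\delta\to0$, so Lemma 2.1(1) applies.

*Creating a parameter.* If $h\ne0$, $\|z\|^2=h^2$ and $z^Tz'=hh'$, then

$$
\|z'\|^2-h'^2=\|z'-tz\|^2,\qquad\text{where } t=h'/h .
\tag{5}
$$

So the quadratic form on the left is nonnegative, and it vanishes exactly when $(h',z')=t(h,z)$. Note also that the function $G(t,a)$ in (2) is a quadratic form in $(a,ta)$.

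*Three constraints.* Use the variables $z=(a,u)$ with $a,u\in\mathbb R^{2N+2}$, together with $(h',z')$ and $(h'',z'')$ in $\mathbb R\times\mathbb R^{4N+4}$. The total dimension is $12N+14$.

Take $G$ from Lemma 2.2 with $D=N$, for the family consisting of the blocks $C'$ and the identity. Let $h$ be a multiple of the first coordinate $\xi_0$ of $a$, large enough that $h>\|a\|$ on all the wells of $G$. Impose the constraints

$$
\|z\|^2=h^2,\qquad z^Tz'=hh',\qquad z^Tz''=hh'' .
$$

Work in the open part of the feasible set where $h>\|a\|$. By (5), the form

$$
e=\|z'\|^2-h'^2+\|z''\|^2-h''^2
$$

is nonnegative there. Its zero set is parametrized homeomorphically by two independent pairs $(t',a)$ and $(t'',\hat u)$, where

$$
t'=h'/h,\qquad t''=h''/h,\qquad u=\sqrt{h^2-\|a\|^2}\;\hat u,\qquad\|\hat u\|=1 .
$$

On this zero set, the function

$$
G(t',a)+\epsilon\,G(t'',u)=G(t',a)+\epsilon\,(h^2-\|a\|^2)\,G(t'',\hat u)
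$$

is the restriction of a quadratic form in $(z,z',z'')$. By Lemma 2.1(3), it has $N^4$ disjoint wells for small $\epsilon$. Add a large multiple of $e$ and apply Lemma 2.1(2).

*Two more constraints.* Start with forms $g,b_1,\dots,b_p$ in $a\in\mathbb R^d$ that have $M$ wells for each block $C'$. Let $h$ be the first coordinate of $a$. Add variables $u,u'\in\mathbb R^{2N+2}$ and $h'\in\mathbb R$, with the constraints

$$
\|u\|^2=h^2,\qquad u^Tu'=hh' .
$$

Where $h>0$, the form $e=\|u'\|^2-h'^2$ is nonnegative. Its zero set is parametrized by $a$, by $t=h'/h$, and by the unit vector $u/h$.

Take $G$ from Lemma 2.2 with $D=N$ and $\mathcal C=\{I\}$. On the zero set, $g(a)+\epsilon h^2G(t,u/h)$ is the restriction of a quadratic form. It has $MN^2$ disjoint wells by Lemma 2.1(3). Adding a large multiple of $e$ completes the proof. ∎

### 4.4 Proof of Lemma 2.4

*Step 1: one curve with two representations.* Let $m=6N$. For a pencil $P(y)=P_0+y_1P_1+y_2P_2$ of real symmetric $m\times m$ matrices, let $\Phi(P)$ be the polynomial $\det P(y)$. Thus $\Phi$ is a polynomial map into the space of polynomials of degree at most $m$ on $\mathbb R^2$. Put

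$$
T_j(y)=\begin{pmatrix}j+y_1&y_2\\y_2&j-y_1\end{pmatrix},\qquad
Q^\circ=\operatorname{diag}(-T_1,T_2,\dots,T_{m/2}).
$$

Then $\Phi(Q^\circ)=\prod_j(j^2-\|y\|^2)$. This polynomial is positive at the origin and has $m$ simple real zeros on every line through the origin. All nearby polynomials share these properties, so the Helton–Vinnikov theorem applies to them.

In particular, the image of $\Phi$ has interior points. By Sard's theorem, $\Phi$ is a submersion somewhere. Being polynomial, it is then a submersion on a dense open set. So the image of every neighborhood of $Q^\circ$ has interior points.

The critical values of $\Phi$ form a null set, and so do the reducible polynomials. We can therefore choose $Q$ arbitrarily close to $Q^\circ$ such that $\Delta=\Phi(Q)$ is irreducible and is a regular value of $\Phi$. By the Helton–Vinnikov theorem, we also have $\Delta=\Phi(P)$ with $P_0\succ0$.

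*Step 2: the kernels.* For $t$ near $0$, let $y(t)$ be the first zero of $\Delta$ on the ray with direction $(\cos t,\sin t)$. This zero is simple and depends analytically on $t$. The matrices $P(y(t))$ and $Q(y(t))$ have one-dimensional kernels, spanned by analytic vectors $\bar u(t)$ and $\bar w(t)$. Since $P_0\succ0$, we have $P(y(t))\succeq0$. After permuting coordinates, we may take the first coordinate of $\bar u(t)$ to be $1$.

For $Q=Q^\circ$ we have $\bar w(t)=(-\sin\frac t2,\cos\frac t2,0,\dots,0)$. Direct computation shows that

$$
Q(y(t))\text{ has exactly one negative eigenvalue},\qquad
\dot{\bar w}^TQ(y(t))\dot{\bar w}<0,\qquad
\bar w^TQ_0\bar w<0 .
\tag{6}
$$

These properties persist for $Q$ near $Q^\circ$ and $t$ near $0$. They are unaffected by rescaling $\bar w(t)$.

Consider the vectors $(\bar w^TQ_i\bar w)_{i=0}^2$ and $(\bar u^TP_i\bar u)_{i=0}^2$ in $\mathbb R^3$. Both are orthogonal to $(1,y(t))$. Differentiating the kernel equations shows that both are orthogonal to $(0,\dot y(t))$. Hence they are parallel. Their first entries have opposite signs, so we can rescale $\bar w(t)$ to obtain

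$$
\bar w(t)^TQ_i\bar w(t)+\bar u(t)^TP_i\bar u(t)=0,\qquad i=0,1,2.
\tag{7}
$$

*Step 3: the constraints.* Use the variables $w,u_0,u_1,u_2\in\mathbb R^m$ and $v\in\mathbb R^N$. The total dimension is $25N$. Define

$$
b_i=w^TQ_iw+\sum_{l=0}^2u_l^TP_iu_l,\qquad i=0,1,2 .
$$

The two constraints are $b_1=b_2=0$, and $b_0$ will serve as a penalty. Let $\xi_l$ be the first coordinate of $u_l$. We list $a=(\xi,v)$ first among the variables and normalize only $a$, as in Section 4.3.

By (7), all three forms vanish at the points

$$
w=\|\xi\|\,\bar w(t),\qquad u_l=\xi_l\,\bar u(t)\quad(l=0,1,2),\qquad \xi_0>0 .
\tag{8}
$$

We claim that near each such point, $b_0\ge0$ on $\{b_1=b_2=0\}$, with equality only at points (8) with nearby parameters.

On the constraint set, for every $t$,

$$
b_0=w^TQ(y(t))w+\sum_lu_l^TP(y(t))u_l .
\tag{9}
$$

Let $\chi(t,w)=\dot{\bar w}(t)^TQ(y(t))w$. At $w=c\,\bar w(t)$ with $c>0$, we have $\chi=0$ and

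$$
\partial_t\chi=-c\,\dot{\bar w}^TQ(y(t))\dot{\bar w}>0,
$$

where we differentiated $Q(y(t))\bar w(t)=0$. By the implicit function theorem, every nearby $w$ satisfies $\chi(t,w)=0$ for some nearby $t$. Use this $t$ in (9).

By (6) and Sylvester's law of inertia, $Q(y(t))$ is positive semidefinite on the hyperplane $\chi(t,\cdot)=0$, and its form vanishes there only on multiples of $\bar w(t)$. So every term of (9) is nonnegative. If $b_0=0$, then $u_l=\xi_l\bar u(t)$ and $w=c'\bar w(t)$ with $c'>0$. Equation (7) for $i=0$ then gives $c'=\|\xi\|$. This proves the claim.

By (6), $\dot{\bar w}$ is not parallel to $\bar w$. So for $t$ in a small interval, different values of $t$ give different points (8). Therefore $(t,a)$ parametrizes an open subset of $\{b_0=b_1=b_2=0\}$ homeomorphically. By Lemma 2.1(2), it suffices to find a quadratic form with $N^3$ disjoint wells on this subset.

*Step 4: functions on the curve.* Let $\mathcal V$ be the space of functions $t\mapsto\bar u(t)^TE\,\bar u(t)$ with $E$ symmetric. Let $\mathcal W$ be the span of the entries of the adjugate $\operatorname{adj}P(y)$.

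The derivative of $\Phi$ at $P$ has image $\mathcal W+y_1\mathcal W+y_2\mathcal W$. It is onto, because $\Delta$ is a regular value. Hence

$$
\dim\mathcal W\ge\frac{(m+1)(m+2)}6\ge3N^2 .
$$

The elements of $\mathcal W$ have degree less than $m$, and $\Delta$ is irreducible. So no nonzero element of $\mathcal W$ vanishes on the arc $y(t)$. Along this arc, $\operatorname{adj}P(y(t))$ is a nonzero multiple of $\bar u(t)\bar u(t)^T$. Thus $\dim\mathcal V\ge3N^2$.

Choose $3N^2$ independent functions in $\mathcal V$. They are analytic, so their Wronskian is nonzero at some point. Take distinct nodes $t_1,\dots,t_{N^2}$ close to that point, each repeated three times. As the nodes coalesce, the matrix of divided differences tends to the Wronskian matrix with its rows divided by factorials. So Hermite interpolation at these nodes is solvable. We obtain $e_1,e_2\in\mathcal V$ such that, near every $t_i$,

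$$
e_1(t)=(t-t_i)+O(|t-t_i|^3),\qquad e_2(t)=(t-t_i)^2+O(|t-t_i|^3).
$$

*Step 5: the wells.* Take $G$ from Lemma 2.2 with $D=1$, for the blocks $C'$. Write it as

$$
G(\tau,a)=G^{(0)}(a)+\tau\,G^{(1)}(\xi)+\tau^2G^{(2)}(\xi),
$$

where the $G^{(r)}$ are quadratic forms. At the points (8), we have $u_l^TEu_{l'}=\xi_l\xi_{l'}\,\bar u(t)^TE\,\bar u(t)$. Consequently

$$
G^{(0)}(a)+\eta^{-1}e_1(t)\,G^{(1)}(\xi)+\eta^{-2}e_2(t)\,G^{(2)}(\xi)
$$

is the restriction of a quadratic form.

Substitute $t=t_i+\eta\tau$. As $\eta\to0$, this function converges to $G(\tau,a)$ uniformly on compact sets. So for small $\eta$ it has $N$ disjoint wells near each of the $N^2$ nodes, and all of them lie in $\{\xi_0>0\}$. ∎

### 4.5 Proof of Lemma 2.5

Let $x$ lie in one of the two manifolds, and let $\tau$ be a tangent vector at $x$. Vary $A$ in the direction $x\tau^T+\tau x^T$. The derivative of the tangential gradient of $f$ at $x$ is $2\tau$ in the crossing model and $4(x^TA_2x)\tau$ in the portmanteau model.

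Hence the pairs $(x,A)$ with $x$ critical form a manifold whose dimension equals that of the space of matrices. Its projection to $x$ is a submersion. The regular values of its projection to $A$ are the matrices for which all critical points are nondegenerate. Sard's theorem gives the first assertion.

If $\dim Z\ge3$, a nondegenerate form cannot vanish identically on a hyperplane. So a hyperplane meets each of $\Sigma$ and $\Sigma_0$ in a semialgebraic set of smaller dimension. The critical pairs over this set have smaller dimension than the space of matrices, and so they project to a null set. ∎

### 4.6 Proof of Theorem 2.1

We use the multihomogeneous Bézout bound [10]. Consider $r+r'$ polynomial equations on $\mathbb{CP}^{r}\times\mathbb C^{r'}$. Suppose that the $i$th is homogeneous of degree $d_i$ in the first group of variables and has degree at most $d_i'$ in the second. Then the number of isolated solutions is at most the coefficient of $X^rY^{r'}$ in $\prod_i(d_iX+d_i'Y)$.

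(1) Suppose first that $x^TBx$ is nondegenerate on every $\mathbb R^{\mathcal L}$, which excludes finitely many values of $\phi$. Let $A$ be generic in the sense of Lemma 2.5. Fix $\mathcal L$ and restrict all matrices to it.

In the crossing model, a KKT point solves

$$
\Big(A_1+2\gamma\sum_{i=2}^qc_iA_i-\lambda B-\mu I\Big)x=0,\qquad x^TA_ix=c_i\,x^Tx\quad(2\le i\le q).
$$

In the portmanteau model, it solves

$$
\Big(A_2+\sum_{i=3}^qc_iA_i-\lambda B-\mu I\Big)x=0,\qquad x^TA_ix=c_i\,x^TA_2x\quad(3\le i\le q).
$$

In both cases we append $x^TBx=0$ if the volatility constraint is active, and $\lambda=0$ if it is not.

These are square systems on $\mathbb{CP}^{k-1}\times\mathbb C^{p+1}$. Near a KKT point, their solutions correspond bijectively to the critical points of $f$ on the complexification of $\Sigma_0$ or $\Sigma$. By nondegeneracy, each pair $\pm x$ of KKT points gives an isolated solution.

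Add the bounds for the active and inactive cases. The number of pairs is at most the coefficient of $X^{k-1}Y^{p+1}$ in $(X+Y)^k(2X+Y)^p$, which is

$$
\sum_{j=0}^p2^j\binom pj\binom k{j+1}\le2^p\binom{k+p}{p+1}.
$$

Summing over signs and over $\mathcal L$ gives the bound $U$ for KKT points.

Now take arbitrary data and finitely many strict local minimizers in one $\mathbb R^{\mathcal L}$. Surround them by disjoint wells. Decrease $\phi$ slightly, and apply Lemma 2.1(2) with $e=\max\{0,-x^TBx\}$. Then perturb $A$ and apply Lemma 2.1(1). We obtain a generic instance with at least as many KKT points in $\mathbb R^{\mathcal L}$. So the bound for each $\mathcal L$ also holds for the strict local minimizers of every instance.

(2) Let $K$ be a nonempty compact set of unit vectors. The value $\min_Kf$ is locally Lipschitz in $A$, so it is differentiable for almost every $A$. At such an $A$, its gradient equals $\nabla_Af(x)$ for every minimizer $x$. This gradient is a positive multiple of $xx^T$, so the minimizer is unique up to sign.

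Apply this to the feasible set of (P) and to its intersections with the spaces $\mathbb R^{\mathcal L}$. It remains to note that a $k$-optimal portfolio in $\mathbb R^{\mathcal L}$ minimizes $f$ over the feasible part of $\mathbb R^{\mathcal L}$. ∎

### 4.7 Proof of Theorem 2.2

*Step 1: a copy on every support.* By (3), the triple $(p,d,N^{p+1})$ is attainable for some $d$ with $3\le d\le k-s$. Let $V$ be the $k\times n$ Vandermonde matrix with entries $V_{ij}=j^{\,i-1}$. Let $V_1$ consist of its first $k-d$ rows and $V_2$ of its last $d$ rows. Any $k$ columns of $V$ are independent, and so are any $k-d$ columns of $V_1$.

For $|\mathcal L|=k$, put $Z_{\mathcal L}=\mathbb R^{\mathcal L}\cap\ker V_1$. The map $x\mapsto\zeta=V_2x$ is an isomorphism from $Z_{\mathcal L}$ onto $\mathbb R^d$. Under it, $\|x\|^2=\zeta^TC_{\mathcal L}\zeta$ for some $C_{\mathcal L}\succ0$.

Take the forms $g,b_1,\dots,b_p$ for the family $\{C_{\mathcal L}\}$, and regard them as forms on $\mathbb R^n$ through $V_2$. Define

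$$
f_1=g+\kappa\Big(b_1+\sum_{i=2}^pb_i^2\Big),\qquad x^TBx=b_1(x)+\delta\|x\|^2 .
$$

The term in parentheses is nonnegative on $\{b_1\ge0\}$, and it vanishes there exactly when all the $b_i$ vanish. Apply Lemma 2.1(2) first with $\kappa$ large and then with $\delta$ small. For every $\mathcal L$, the function $f_1$ has $N^{p+1}$ disjoint wells on

$$
\{x\in Z_{\mathcal L}:\ \|x\|=1,\ x^TBx\ge0\}.
$$

They lie in an open half-space, so with their negatives we have $2N^{p+1}$ disjoint wells. We choose $\delta$ so that $x^TBx$ is also nondegenerate on every $Z_{\mathcal L}$ and every $\mathbb R^{\mathcal L}$.

*Step 2: full supports.* For $j\in\mathcal L$, the subspace of $Z_{\mathcal L}$ on which $x_j=0$ has dimension $d-1$. By Lemma 2.5, we can add a small quadratic form to $f_1$ so that each well contains a strict local minimizer $\bar x$ with support exactly $\mathcal L$.

Let

$$
\mathcal F=\{x:\ x^TBx\ge0,\ \|x\|=1,\ \|x\|_0\le k\}.
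$$

All points of $\mathcal F$ near $\bar x$ have support $\mathcal L$. We can therefore choose disjoint closed balls in $\mathcal F$ around the points $\bar x$, with two properties. The support is constant on each ball, and $\bar x$ is the unique minimizer of $f_1$ on the part of its ball that lies in $\ker V_1$.

*Step 3: $s$-optimality.* Let $f$ be any continuous function such that, for some constant $c_0$,

$$
\big|\,f(x)-f_1(x)-\sigma\|V_1x\|^2-c_0\,\big|\le1/\sigma\qquad\text{on }\mathcal F .
\tag{10}
$$

Let $x$ minimize $f$ on the ball around $\bar x$. Every $x'\in\mathcal F$ with $f(x')\le f(x)$, including $x$ itself, satisfies

$$
f_1(x')+\sigma\|V_1x'\|^2\le f_1(\bar x)+2/\sigma .
\tag{11}
$$

By (11) and compactness, $x\to\bar x$ as $\sigma\to\infty$, uniformly over the functions satisfying (10). So for large $\sigma$, the point $x$ is a local minimizer of $f$ on $\mathcal F$.

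Suppose that $x'\in\mathcal F$ satisfies $f(x')<f(x)$ and $\|x'-x\|_0\le s$. Since $f_1$ is bounded on $\mathcal F$, inequality (11) gives $\|V_1(x'-x)\|=O(\sigma^{-1/2})$. Any $s$ columns of $V_1$ are independent, so $\|x'-x\|=O(\sigma^{-1/2})$. For large $\sigma$, the point $x'$ therefore lies in the same ball as $x$, which is a contradiction. Hence $x$ is $s$-optimal. Fix such a $\sigma$.

*Step 4: the data.* Take $A_0=B+\phi I$ with $\phi>0$ large enough that $A_0\succ0$. The feasible set of (P) is then $\mathcal F$. Write

$$
f_1(x)+\sigma\|V_1x\|^2=x^TR_1x+\gamma\sum_{i=2}^p(x^TR_ix)^2
$$

with symmetric matrices $R_i$. Put

$$
A_i=R_i+cI\quad(2\le i\le p),\qquad A_1=R_1-2\gamma c\sum_{i=2}^pR_i+c'I .
$$

These matrices are positive definite if $c$ and then $c'$ are large. On the unit sphere, their crossing objective differs from $f_1+\sigma\|V_1x\|^2$ by a constant.

For the portmanteau model, carry this out with $\gamma=1$, and add the matrix $A_{p+1}=\theta I+A_1/(2\theta)$. On the unit sphere,

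$$
(x^TA_{p+1}x)^2=\theta^2+x^TA_1x+O(\theta^{-2}).
$$

So in both models, taking $\theta$ large in the second, (10) holds with strict inequality.

Finally, replace $A$ by a nearby generic matrix, preserving (10) and positive definiteness. Since $x^TBx$ is nondegenerate on every $\mathbb R^{\mathcal L}$, the proof of Theorem 2.1 shows that all its bounds hold for this instance. In particular there are finitely many KKT points, so the local minimizers of Step 3 are strict. ∎

### 4.8 Proof of Theorem 2.3

Let $\eta$ be so small that $x^*$ is the unique minimizer of $f$ among the feasible points within distance $\eta$ of $x^*$. Consider the shell

$$
\mathcal S=\{y:\ \eta/2\le\|y-x^*\|\le\eta\}.
$$

Choose $c>f(x^*)$ such that $f>c$ at every feasible point of $\mathcal S$. Put

$$
\mathcal U=\{x:\ \|x-x^*\|<\eta/2,\ f(x)<c\}.
$$

We have $F_\rho\le\Upsilon<c$ after every block update. For the first update of an inner loop, this follows from the reset rule and from $F_\rho(x^{\rm feas},x^{\rm feas},x^{\rm feas})=\Upsilon$. Later updates do not increase $F_\rho$. Since $A_i\succeq0$, it follows that after every update

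$$
\|x-y\|^2+\|x-z\|^2\le c/\rho .
\tag{12}
$$

For large $\rho$, no admissible triple with $F_\rho\le c$ has $y\in\mathcal S$. Otherwise, letting $\rho\to\infty$ would produce a feasible point of $\mathcal S$ with $f\le c$.

Applying (12) before and after an update of $y$ shows that the update moves $y$ by at most $2\sqrt{c/\rho}$. For large $\rho$ this is less than $\eta/2$, so $y$ cannot jump across $\mathcal S$. A reset returns $y$ to $\mathcal U$. Hence $\|y-x^*\|<\eta/2$ throughout the run.

Now let $x^{\rm feas}=x^*$. By (12), every accumulation point of the iterates as $\rho\to\infty$ has $x=y=z$. This common point is feasible, lies within distance $\eta$ of $x^*$, and has objective value at most $\Upsilon=f(x^*)$. It therefore equals $x^*$. ∎
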